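# Trees on Trees with Nearly Proportional Costs: A Doubly Logarithmic Threshold for Fixed Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-level network design asks for a chain of nested Steiner trees in an undirected graph, one tree for each grade of facility. The problem has constant-factor heuristics when the costs of the grades are proportional, and is hard to approximate when they are unrelated. We determine how its difficulty grows between these extremes. Suppose the cost ratio of any two grades varies from edge to edge by a factor of at most $\Delta$. For each fixed $\Delta$, we give a polynomial-time heuristic whose performance ratio is $(1+o(1))\ln\ln\Delta$ as $\Delta\to\infty$, for any number of grades and terminals. The degree of the polynomial depends on $\Delta$. The best earlier guarantee in terms of $\Delta$ alone was $O(\Delta)$. The new ratio is optimal, including its leading constant: for every $\varepsilon>0$ and every sufficiently large fixed $\Delta$, achieving $(1-\varepsilon)\ln\ln\Delta$ is NP-hard. In contrast, the multicommodity flow relaxation can have a gap of $\Omega(\sqrt\Delta)$.

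## Introduction

Upgrading a facility is rarely equally expensive everywhere. Installing fiber might cost twice as much as installing copper along an existing duct, and ten times as much across a river. Worst-case analyses of hierarchical networks have mostly considered two idealized cost structures. With *proportional* costs, the ratio between the costs of two grades is the same on all edges. With *unrelated* costs, it is arbitrary.

Balakrishnan, Magnanti, and Mirchandani [1994] organized their study of overlay optimization around this distinction. For one overlay on one base, with exactly solvable subproblems, they obtained ratios of 4/3 for proportional costs and 2 for unrelated costs. With many levels, the difference becomes one between bounded and unbounded ratios. A planner whose costs are only roughly proportional would therefore like to know how quickly the guarantees deteriorate.

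This paper answers that question for trees on trees. If costs depart from proportionality by a fixed factor $\Delta$ and P ≠ NP, then the best ratio attainable in polynomial time is asymptotic to $\ln\ln\Delta$.

## 1. Problem definition and overview

We are given a connected undirected graph $G$, a **root** node, and $L$ **grades** of facilities, grade 1 being the best. A grade $i$ facility on edge $e$ costs $c^i_e$, with $c^1_e\ge\dots\ge c^L_e>0$. Certain nodes are **terminals**, and each has a grade. A design is feasible if every terminal reaches the root through facilities of its own grade or better.

Let $Y^i$ contain the incidence vectors of the edge sets that connect the terminals of grades $1,\dots,i$ to the root, and let $c^{L+1}=0$. The model is the following chain of overlays.

**Problem [P]**

$$Z^*=\min\sum_{i=1}^L (c^i-c^{i+1})\,y^i \tag{1.1}$$

subject to

$$y^i\in Y^i\quad\text{for } i=1,\dots,L, \tag{1.2}$$

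$$y^1\le y^2\le\dots\le y^L. \tag{1.3}$$

Problem [P] is also called the priority, or multi-level, Steiner tree problem. Its **distortion** is

$$\max_{i,j,e,f}\ \frac{c^i_e/c^j_e}{c^i_f/c^j_f}.$$

Costs are proportional exactly when the distortion is 1. We consider instances of distortion at most $\Delta$, and let $n$ denote the input size.

For proportional costs, Charikar, Naor, and Schieber [2004] obtained a constant ratio for all $L$; see also Karpinski et al. [2005] and Ahmed et al. [2018]. Applying their method to a proportional approximation of the costs gives a ratio of $O(\Delta)$. For unrelated costs, with $k$ terminals and a Steiner tree heuristic of ratio $\rho$, the known ratio is $\min\{L\rho,\lceil\log_2k\rceil+1\}$ (Charikar et al. [2004]; Sahneh, Kobourov, and Spence [2021]). Chuzhoy et al. [2008] proved $\Omega(\log\log n)$ hardness for unrelated costs, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log\log n)})$. Gholami and Hajiaghayi [2026] showed that the LP gap is $\Theta(\log k)$.

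Section 2 develops our heuristic (Theorem 3). It distinguishes two kinds of terminals.

- Some terminals lie near a place where the network is dense at the scale of their own connection cost. Connecting them one at a time loses only about $\log\Delta$, and a greedy covering method reduces this loss to its logarithm.
- The other terminals, apart from a cheap set, split into groups that are essentially one-dimensional. Dynamic programming serves these groups at a total cost of $O(Z^*)$, with a constant independent of $\Delta$.

Section 3 proves the matching hardness result (Theorem 4) and the bound on the LP gap (Theorem 5).

Several ingredients are borrowed. Grouping grades by a random shift follows Charikar et al. [2004]. The covering step is a relative greedy method in the sense of Zelikovsky [1996]. Bartal, Gottlieb, and Krauthgamer [2016] remove dense balls to obtain sparse instances of the traveling salesman problem in doubling metrics; we use this idea without a doubling assumption. The separator argument in Section 2.4 adapts the proof by Campbell et al. [2023] that graphs of linear growth have bounded treewidth.

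## 2. Performance Analysis for Nearly Proportional Costs

Fix an integer accuracy parameter $\sigma\ge4$. All constants hidden in $O(\cdot)$ in this section are absolute.

### 2.1 Reduction to bounded cost ratios

Let $\alpha_i=\min_e c^i_e/c^L_e$. Then $\alpha_1\ge\dots\ge\alpha_L$ and $\alpha_ic^L\le c^i\le\Delta\alpha_ic^L$. Set $\beta=(3\Delta)^\sigma$, choose $u$ uniformly in $[0,1)$, and place grade $i$ in **band** $\lfloor\log_\beta\alpha_i-u\rfloor$.

Each band defines a subproblem containing its own grades and terminals, with all terminals of better bands merged into the root. The union of solutions to these subproblems is feasible for [P].

Conversely, an optimal design gives a solution to each subproblem if we downgrade the facilities of better bands to the best grade of the band and discard those of worse bands. Let $x$ be the fractional part of $\log_\beta\alpha_i-u$. In the $(k+1)$st band below its own, a grade $i$ facility costs at most $c^i_e\min\{1,\Delta\beta^{-x-k}\}$. Its expected cost in all lower bands together is at most

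$$c^i_e\int_0^\infty\min\{1,\Delta\beta^{-x}\}\,dx=c^i_e\,\frac{1+\ln\Delta}{\ln\beta}\le\frac{c^i_e}{\sigma}.$$

At most $L$ different partitions into bands arise. Trying all of them loses a factor of at most $1+1/\sigma$. Within a band, any two costs of an edge differ by a factor of at most

$$\Gamma=\Delta(3\Delta)^\sigma .$$

Now consider one band, and let $\ell_e$ be the cheapest cost of edge $e$ in it. Let $2Z_0$ be the length of a minimum spanning tree (MST) on the terminals and the root under $\ell$-distances. The optimal value lies in $[Z_0,2\Gamma Z_0]$, so we can delete edges with $\ell_e>2\Gamma Z_0$. Put $\theta=Z_0/(\sigma n)$. Replace edge $e$ by a path of $k=\lceil\ell_e/\theta\rceil$ edges, each with grade $i$ cost $\max\{1,c^i_e/(k\theta)\}$. Measured in units of $\theta$, each original cost rises by at most 1. This loses another factor of at most $1+1/\sigma$.

We may therefore assume for the rest of Section 2 that **every cost lies in $[1,\Gamma]$**.

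### 2.2 Serving a subset of the terminals

Let $d$ denote distance measured by the number of edges, and let $B(x,s)$ be the set of nodes within distance $s$ of $x$. For a node set $W$, $\mathrm{mst}(W)$ and $\mathrm{diam}(W)$ refer to this distance.

Rank the terminals strictly and consistently with their grades, counting the root as the highest terminal. A design **serves** terminal $v$ if it joins $v$ to a higher terminal using facilities of $v$'s grade or better. A design is feasible exactly when it serves all nonroot terminals.

For a set $U$ of nonroot terminals, let $Z(U)$ be the minimum cost of serving all its members. Write $\lambda_v=Z(\{v\})$ and $\lambda(U)=\sum_{v\in U}\lambda_v$. Then

$$1\le\lambda_v\le\Gamma\,d(u,v)\qquad\text{whenever } u \text{ is higher than } v. \tag{2.1}$$

**Forest form.** Given a design serving $U$, scan $U$ from highest to lowest. Retain the serving path of each terminal up to its first node that has already been retained. A path with no such node starts a new tree, rooted at its last node. In the resulting forest, the root of each tree is higher than all terminals of $U$ in the tree, and each of them reaches that root at its own grade or better. Consequently, the tree path between two of these terminals serves the lower one.

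We use three consequences of this form.

First, the forest consists of $O(|U|)$ paths, each needing a single grade. Enumeration therefore computes $Z(U)$ in time polynomial in the size of $G$, with exponent $O(|U|)$.

Second, consider the terminals of $U$ with $\lambda_v\in(a,2a]$ in one tree. On a walk around the tree, any two of them are separated by cost more than $a$, and so is each from the tree's root. Their $\lambda$-values thus sum to at most four times the cost of the tree. Hence

$$\lambda(U)\le4pZ(U)\qquad\text{if all }\lambda_v,\ v\in U,\text{ lie in }(a,2^pa]. \tag{2.2}$$

Third, fix an integer $t$. Take a deepest node whose subtree holds at least $t$ unassigned terminals of $U$. Collect its branches, and the node itself if needed, until they hold between $t$ and $2t$ such terminals. Detach this piece and repeat. The edges of a piece serve all its terminals except the highest, which we serve separately. The remainder of each tree holds fewer than $t$ terminals and serves them all. Thus $U$ has a partition into sets $W$ of size at most $2t$ with

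$$\sum_W Z(W)\le Z(U)+\frac{|U|}{t}\max_{v\in U}\lambda_v. \tag{2.3}$$

### 2.3 Separated subproblems

Serving several sets independently can pay for the same facilities many times. We next give a condition under which this duplication is small.

Let $U_1,\dots,U_q$ be disjoint sets of nonroot terminals. An **anchor** $h$ consists of a node $y_h$ and a radius $\rho_h$. We say that a family $\mathcal H$ of anchors **separates** the sequence if every $v\in U_1\cup\dots\cup U_{q-1}$ has an anchor $h(v)\in\mathcal H$ such that:

- **(S1)** $d(v,y_{h(v)})+2\sigma\lambda_v\le\rho_{h(v)}$.
- **(S2)** If $u\in U_a$, $v\in U_b$, $a<b$, and $B(u,2\sigma\lambda_u)$ meets $B(v,2\sigma\lambda_v)$, then $\lambda_v>6\sigma\Gamma^2\rho_{h(u)}$.

In forest form, an optimal design is one tree. Let $f(x)$ be the cost of the edge from node $x$ to its parent, or 0 if there is none. Then $\sum_xf(x)=Z^*$.

**Classes.** Fix $b$. If a node lies in $B(u,2\sigma\lambda_u)$ for some $u$ in an earlier set, label it with an anchor $h(u)$ of largest radius among these $u$. The nodes labeled $h$ form a **class** with center $y_h$ and **price** $3\Gamma\rho_h$. By (S1), they lie in $B(y_h,\rho_h)$. Each unlabeled node $x$ forms its own class, with center $x$ and price $f(x)$.

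A class is **relevant** if it meets $B(v,\sigma\lambda_v)$ for some $v\in U_b$. If a class labeled $h$ meets this ball, (S2) gives

$$\lambda_v>6\sigma\Gamma^2\rho_h. \tag{2.4}$$

**A design for $U_b$.** Scan $U_b$ from highest to lowest. From $v$, walk up the optimal tree, and stop at the first node $x$ such that

1. the class of $x$ has been claimed by an earlier terminal of $U_b$, or
2. $x$ is the root, or
3. $d(v,x)>\sigma\lambda_v-1$.

The walk stays in $B(v,\sigma\lambda_v)$. Erase loops from its sequence of classes, leaving distinct classes $C_0,\dots,C_k$ with $x\in C_k$. Terminal $v$ **claims** $C_0,\dots,C_{k-1}$. Let $a_v$ be their total price.

Install a route at $v$'s grade through the claimed classes, moving from each class to the next by the corresponding edge of the walk. Cross each labeled class by way of its center. Including the exit edge, such a crossing costs at most $\Gamma(2\rho_h+1)\le3\Gamma\rho_h$. The route therefore costs at most $a_v$. It visits the center of every class claimed by $v$, and ends at a node $x'\in C_k$ with $d(v,x')\le a_v$.

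*Cases 1 and 2.* Extend the route to the center of $C_k$ or to the root, respectively. This serves $v$. The extension is free if $C_k$ is unlabeled, and costs at most $2\Gamma\rho_h$ if $C_k$ has label $h$. If $a_v\ge2\sigma\Gamma\rho_h$, this cost is at most $a_v/\sigma$. Otherwise $d(v,y_h)\le3\sigma\Gamma\rho_h$. By (2.1) and (2.4), this can happen for only one $v$ for each $h$, and we charge the cost to $h$.

*Case 3.* By (2.4), $d(x',x)\le\lambda_v$. Hence $\sigma\lambda_v-1<a_v+\lambda_v$, and $\lambda_v\le a_v/(\sigma-2)\le2a_v/\sigma$. Serve $v$ separately at this cost.

No class is claimed twice. Therefore $Z(U_b)$ is at most $1+2/\sigma$ times the sum of $f(x)$ over relevant unlabeled nodes and of $5\Gamma\rho_h$ over relevant labels.

**Summing over $b$.** An unlabeled node relevant for $U_b$ is labeled for all later sets. Suppose label $h$ is relevant because of $v\in U_b$, with $b<q$. Then $B(y_h,\rho_h)\subseteq B(v,2\sigma\lambda_v)$ and $\rho_{h(v)}\ge\lambda_v>\rho_h$, so no node has label $h$ for any later set. Each node and each anchor is thus charged for at most one $b$. We have proved the following result.

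**Theorem 1:**

*If all costs lie in $[1,\Gamma]$ and $\mathcal H$ separates $U_1,\dots,U_q$, then*

$$\sum_bZ(U_b)\le\Big(1+\frac2\sigma\Big)\Big(Z^*+5\Gamma\sum_{h\in\mathcal H}\rho_h\Big).$$

### 2.4 Sparse sets of terminals

For $\kappa\ge1$, call a set $X$ of nonroot terminals **$\kappa$-sparse** if $\mathrm{mst}(X\cap B(x,s))\le\kappa s$ for all $x$ and $s$. Let $X$ be such a set, with $|X|\ge2$. We show that some inexpensive design for $X$ is simple enough to be found by dynamic programming.

#### 2.4.1 A comparison design

Take an MST of $X$ and replace each edge by its own copy of a shortest path. Split nodes of degree more than 3 into paths of copies, joined at zero cost, and designate one copy of each terminal. The result is a tree $Q$ of maximum degree 3 with $O(\kappa\,\mathrm{diam}(X))$ nodes, each located at a node of $G$.

Let $F$ be an optimal design for $X$ in forest form. For a set $B$ of nodes of $G$, let $\mu(B)$ count the nodes of $F$ and of $Q$ located in $B$. The total count is $O(Z(X)+\kappa\,\mathrm{diam}(X))$.

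Call $v\in X$ **bad** if $\mu(B(v,s))>\Gamma\kappa^2s$ for some $s\ge\lambda_v$, and **good** otherwise. We serve the good terminals along $F$ and the bad ones along $Q$.

Choose one such ball for each bad terminal. Scan these balls by decreasing radius, keeping each ball that is disjoint from those already kept. The kept balls $B(v_i,s_i)$ satisfy

$$\Gamma\kappa^2\sum_is_i=O(Z(X)+\kappa\,\mathrm{diam}(X)).$$

We can partition the bad terminals into sets $W_i\subseteq B(v_i,2s_i)$ with $\lambda_v\le s_i$ for $v\in W_i$.

Let $Q_i$ be the forest on $X\cap B(v_i,7s_i)$ formed by the MST edges of length at most $4s_i$. These edges belong to an MST of that subset, so their total length is at most $7\kappa s_i$. The MST path between two members of $W_i$ uses only edges of length at most $4s_i$. If the two lie in different components of $Q_i$, this path leaves $B(v_i,7s_i)$, and both components have length more than $s_i$. Hence at most $7\kappa$ components of $Q_i$ meet $W_i$.

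In each component of $\bigcup_iQ_i$ that contains a bad terminal, serve the highest bad terminal separately, and install the component at that terminal's grade. If this terminal is in $W_i$, it is the highest member of $W_i$ in its component of $Q_i$. All bad terminals are now served, at a cost of at most $14\Gamma\kappa\sum_is_i$. Together with $F$, the comparison design costs

$$O(Z(X)+\mathrm{diam}(X)). \tag{2.5}$$

#### 2.4.2 Bounded treewidth

Form a graph $H$ from disjoint copies of $F$ and $Q$ by identifying the two copies of each good terminal. Put $c=\Gamma^2\kappa^2$, and let $J$ be a connected subgraph of $H$ with $m$ nodes. We claim that deleting at most $4c$ nodes of $J$ leaves components of size at most $(1-1/(4c))m$.

If $J$ contains at most one good terminal, it is a tree, and deleting a centroid suffices. Otherwise, let $v$ be the lower of two good terminals in $J$, and let $s$ be the depth of a breadth-first search of $J$ from $v$. By (2.1), $\lambda_v\le\Gamma s$. Since $v$ is good,

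$$m\le\mu(B(v,\Gamma s))\le cs.$$

If $s=1$, delete all the nodes. If $s\ge2$, at least $s/4$ layers have depth in $[s/4,3s/4]$, and one of them has at most $4c$ nodes. After deleting it, every component omits at least $s/4\ge m/(4c)$ nodes. This proves the claim.

Apply the claim $O(c)$ times, always to the largest remaining component. Every subgraph of $H$ then has a set of $O(c^2)$ nodes whose deletion leaves components of at most half its size. These components can be grouped into two sides, each of at most two thirds its size. Dvořák and Norin [2019] proved that a graph has treewidth at most $15a$ if all its subgraphs have such a separation with at most $a$ deleted nodes. Thus $H$ has treewidth less than some $w=O(c^2)$.

#### 2.4.3 The dynamic program

The algorithm knows $Q$, but not $H$. We describe designs in an acyclic digraph whose **points** are triples $(x,u,k)$. Here $x$ is a node of $G$, $u\in X$, and $k$ is a nonnegative integer no larger than the total number of nodes of $G$ and $Q$.

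- There is an arc from $(x,u,k)$ to $(x',u',k')$ if $u'$ is at least as high as $u$ and $k'<k$. It costs as much as a cheapest path from $x$ to $x'$ at $u$'s grade.
- A point $(x,u,k)$ is a **sink** if $x$ is a terminal higher than $u$.
- An arc **covers** $v\in X$ if its tail is $(v,u,k)$ with $u$ at least as high as $v$.

Suppose an arc set covers $X$ and each of its heads is a sink or one of its tails. Following arcs from a terminal then leads to a sink, so installing the corresponding paths serves $X$.

The comparison design gives such an arc set at no greater cost. In $F$, direct the paths from the good terminals toward the roots. At each node on these paths, let $u$ be the highest good terminal in its subtree and let $k$ be its depth. In each installed component of $Q$, direct the edges toward the highest bad terminal, use that terminal as $u$, let $k$ be the depth plus one, and add a final arc to a sink. Each node of $H$ owns at most two points, and each point has at most one outgoing arc.

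A **state** is a triple $(W,A,A')$. The set $W$ consists of the terminals in some node set of $Q$ with at most $3w$ boundary edges. The sets $A$ and $A'$ each contain at most $2w$ points. Since $Q$ is connected, a node set is determined up to complementation by its boundary edges. The number of states is therefore polynomial, with exponent $O(w)$.

An arc set **realizes** the state if it covers $W$, every point of $A'$ is a tail, and every head is a sink, a tail, or a member of $A$. If two arc sets realize $(W_1,A_1,A'_1)$ and $(W_2,A_2,A'_2)$, their union realizes every state satisfying

$$W\subseteq W_1\cup W_2,\qquad A'\subseteq A'_1\cup A'_2,\qquad A_1\cup A_2\subseteq A\cup A'_1\cup A'_2. \tag{2.6}$$

Initialize the states using all sets of at most two arcs. Apply (2.6) for as many rounds as $G$ and $Q$ have nodes, keeping the cheapest realization found for each state. Return the realization of $(X,\emptyset,\emptyset)$.

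To bound its cost, take a nice tree decomposition of $H$. Its sets of forgotten nodes assemble $H$ from single nodes by disjoint unions, and every set so formed has at most $w$ outside neighbors. For such a set $S$, or for a single node, consider the comparison arcs leaving the points owned by $S$. Let

- $W$ be the terminals of $X$ whose designated copies in $Q$ lie in $S$;
- $A$ be the nonsink heads of these arcs that are owned outside $S$;
- $A'$ be the tails of these arcs that receive an arc from outside $S$.

The degree bounds show that $(W,A,A')$ is a state. These arcs realize it, and every union in the assembly obeys (2.6). The dynamic program therefore does at least as well as (2.5).

**Theorem 2:**

*If all costs lie in $[1,\Gamma]$, a $\kappa$-sparse set $X$ can be served at cost $O(Z(X)+\mathrm{diam}(X))$ in polynomial time, with exponent $O(\Gamma^4\kappa^4)$. The constant in the cost bound does not depend on $\Gamma$ or $\kappa$.*

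### 2.5 The decomposition heuristic

Set

$$K=100\sigma\Gamma^2,\quad D=K^3,\quad N=K^4,\quad g=\lceil7\log_2K\rceil,\quad p=\sigma g,\quad t=4\sigma p2^p,$$

and write $r_j=2^j$. Using an MST of the terminals, find a tree $T$ in $G$ that contains them all and has at most $3Z^*$ nodes.

**Step 1: Find the dense places.** Put a **token** of weight 1 on each node of $T$. In round $j=0,1,2,\dots$:

- Call a node $x$ dense if the tokens in $B(x,r_j)$ weigh at least $Dr_j$.
- Choose a maximal set $Y_j$ of dense nodes with pairwise distances greater than $2r_j$.
- Delete all tokens within $3r_j$ of $Y_j$, and create a token of weight $r_j$ at each node of $Y_j$.

The total weight never increases, so $Y_j$ is empty after logarithmically many rounds.

**Step 2: Identify the crowded terminals.** Call a nonroot terminal $v$ **crowded** if, for some $j$,

$$d(v,Y_j)\le K^2r_j\qquad\text{and}\qquad r_j/N<\lambda_v\le Kr_j. \tag{2.7}$$

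Let $R$ be the set of crowded terminals, and let $V_0$ contain the other nonroot terminals.

**Step 3: Form groups.** For $j=0,1,2,\dots$, call $v\in V_j$ **small** if $\lambda_v\le r_j/N$.

- Among the small terminals within $12r_j$ of $Y_j$, choose a maximal set $z_1,\dots,z_{m_j}$ with pairwise distances greater than $r_j/100$.
- For each $k$, choose $s_k\in[r_j/100,r_j/50]$ to minimize the total $\lambda$-value of the small terminals $v$ with $|d(v,z_k)-s_k|\le2\sigma\lambda_v$. Call these **boundary** terminals.
- Assign each small terminal that is not a boundary terminal to the first ball $B(z_k,s_k)$ containing it, if any. The terminals assigned to one ball form a **group**.
- Remove the boundary and assigned terminals from $V_j$ to obtain $V_{j+1}$.

The terminals that are never removed form one final group.

**Step 4: Build the design.**

- Serve each boundary terminal separately.
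- Serve each group using Theorem 2, with $\kappa=900D$.
- While some crowded terminal has not been selected, select a set $W$ of at most $2t$ unselected crowded terminals that minimizes $Z(W)/\lambda(W)$, and serve it optimally.

The union of these designs serves every nonroot terminal, so it is feasible.

### 2.6 Worst-case performance of the heuristic

#### 2.6.1 The groups are sparse

Let $P=\sum_jr_j|Y_j|$. Round $j$ deletes weight at least $Dr_j|Y_j|$ and creates weight $r_j|Y_j|$. Hence

$$P\le3Z^*/(D-1). \tag{2.8}$$

Every dense node is within $2r_j$ of $Y_j$, so all the old tokens in its ball are deleted. This gives:

**(A)** *In any ball of radius $r_j$, the tokens present both before and after round $j$ weigh less than $Dr_j$.*

Now consider a terminal within $12r_i$ of $Y_i$ that has $\lambda_v\le Kr_i$. Either it is crowded, or Step 3 removes it by round $i$. This gives:

**(B)** *If $v\in V_j$, $i<j$, and $d(v,Y_i)\le12r_i$, then $\lambda_v>Kr_i$.*

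Each node of $T$ is initially **represented** by its own token. When a token is deleted, the nearest new token takes over its nodes. By induction, a token of weight $\omega$ is within $6\omega$ of every node it represents.

Consider the tokens at the start of round $j$, and let $W\subseteq V_j$ be nonempty. Let $k_W(\tau)$ be the number of components obtained by joining members of $W$ at distance at most $\tau$, so that $\mathrm{mst}(W)=\int_0^\infty(k_W(\tau)-1)\,d\tau$.

Suppose $k_W(\tau)\ge2$. Since $T$ is connected, each component has a node of $T$ at distance exactly $\lfloor\tau/4\rfloor$ from it. This is also that node's distance from $W$. Select the token representing this node.

Different components select different tokens. An original token represents one node, so it cannot be selected twice. Suppose a created token of weight $\omega$ is selected by two components, with nearest terminals $v$ and $v'$. Then

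$$\tau<d(v,v')\le\tau/2+12\omega,$$

so $\tau<24\omega$, and both terminals lie within $12\omega$ of the token. By (B), both $\lambda$-values exceed $K\omega$. Since $d(v,v')\le24\omega$, this contradicts (2.1).

The nodes represented by a token of weight $\omega$ have at most $12\omega+1$ different distances from $W$. The token is therefore selected for a set of values $\tau$ of measure at most $52\omega$. Integrating,

$$\int_0^{\tau_0}(k_W(\tau)-1)\,d\tau\le52\,\omega(W,\tau_0/4), \tag{2.9}$$

where $\omega(W,s)$ is the weight of the tokens that represent a node within $s$ of $W$.

Now let $W\subseteq V_j\cap B(x,s)$, where $|W|\ge2$ and $s\le r_j/16$. Set aside its highest terminal, which can be attached at length at most $2s$. The remaining set $W'$ has $\lambda$-values at most $2\Gamma s$. By (B), every token counted in $\omega(W',s/2)$ is original or has weight less than $s$. These tokens lie in $B(x,8s)$. They are present before and after the round $i<j$ with $8s\le r_i<16s$, so by (A) they weigh less than $16Ds$. Taking $\tau_0=2s$ in (2.9) yields

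$$\mathrm{mst}(W)\le900Ds\qquad\text{for }W\subseteq V_j\cap B(x,s),\ s\le r_j/16. \tag{2.10}$$

A group formed in round $j$ lies in a ball of radius $r_j/50$, and the final group lies in every $V_j$. So (2.10) shows that all groups are $900D$-sparse.

#### 2.6.2 Cost of the groups and boundary terminals

Apply (2.9) to $\{z_1,\dots,z_{m_j}\}$ with $\tau_0=r_j/100$. It bounds $(m_j-1)r_j$ by a constant times the weight of the tokens within $16r_j$ of $Y_j$ at the start of round $j$. By (A), those that survive round $j+4$ weigh at most $16Dr_j|Y_j|$. Each of the others is deleted in one of rounds $j,\dots,j+4$, so a token is counted in this way for at most five values of $j$. Also, $m_j=0$ when $Y_j$ is empty. By (2.8),

$$\sum_jm_jr_j=O(DP+Z^*)=O(Z^*). \tag{2.11}$$

**Boundary terminals.** Suppose $s_k$ were chosen uniformly. A small terminal $v$ would then be a boundary terminal for ball $k$ with probability at most $400\sigma\lambda_v/r_j$, and only if $v\in B(z_k,r_j/16)$. By (2.1) and (2.10), this ball contains $O(\Gamma Dr_j/a)$ small terminals with $\lambda_v\in(a/2,a]$. Their expected contribution is $O(\sigma\Gamma Da)$. Summing over $a=r_j/N,\ r_j/(2N),\dots$ gives $O(r_j)$. The best radius does at least as well. By (2.11), all boundary terminals together cost $O(Z^*)$.

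**Groups.** Order the groups by round, with the final group last. Give the group of ball $k$ in round $j$ the anchor $(y,13r_j)$, where $y\in Y_j$ is nearest to $z_k$. Its members satisfy $d(v,z_k)+2\sigma\lambda_v<s_k$, which proves (S1).

For (S2), let $u$ belong to this group, and let $v$ belong to a later group. If $\lambda_v\le r_j/N$, then $d(v,z_k)>s_k+2\sigma\lambda_v$, so the two balls in (S2) are disjoint. If $r_j/N<\lambda_v\le Kr_j$ and the balls meet, then

$$d(v,Y_j)\le(13+2\sigma K)r_j\le K^2r_j,$$

and $v$ would be crowded. In the remaining case, $\lambda_v>Kr_j\ge6\sigma\Gamma^2\cdot13r_j$, as required.

Theorem 1 and (2.8) now give $\sum_XZ(X)=O(Z^*)$, where $X$ ranges over the groups. The diameters also sum to $O(Z^*)$, by (2.11) and the size of $T$. By Theorem 2, serving all groups costs $O(Z^*)$.

#### 2.6.3 Cost of the crowded terminals

For each $v\in R$, fix a round $j(v)$ satisfying (2.7). Give $v$ the anchor $(y,2K^2r_{j(v)})$, where $y\in Y_{j(v)}$ is nearest to $v$. Then (S1) holds.

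Divide the integers into periods of length $p$, using one of the $p$ possible shifts. Discard the terminals for which $j(v)$ is among the first $g$ integers of a period. The other terminals form sets $R_1,R_2,\dots$, one for each period, in increasing order. If $u$ lies in an earlier set than $v$, then

$$\lambda_v>2^gr_{j(u)}/N\ge K^3r_{j(u)}\ge6\sigma\Gamma^2\cdot2K^2r_{j(u)}.$$

Thus (S2) holds. By Theorem 1 and (2.8),

$$\sum_bZ(R_b)\le\Big(1+\frac2\sigma\Big)(Z^*+10\Gamma K^2P)\le\Big(1+\frac2\sigma\Big)\Big(1+\frac1\sigma\Big)Z^*. \tag{2.12}$$

Since $NK\le2^g$, the $\lambda$-values of $R_b$ lie in an interval $(a,2^pa]$. By (2.2), $\lambda(R_b)\le4pZ(R_b)$. The last term of (2.3) is then at most $2^p\lambda(R_b)/t\le Z(R_b)/\sigma$. Hence $R_b$ splits into sets of size at most $2t$ whose costs sum to at most $(1+1/\s\igma)Z(R_b)$.

Each crowded terminal survives exactly $p-g$ of the shifts. Give weight $1/(p-g)$ to every set obtained from every shift. The result is a fractional cover of $R$ by sets of size at most $2t$, with cost at most

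$$\phi=\frac{\sigma}{\sigma-1}\Big(1+\frac1\sigma\Big)^2\Big(1+\frac2\sigma\Big)Z^*.$$

The same averaging gives $\lambda(R)\le4p\phi$.

Suppose the unselected terminals in Step 4 have total $\lambda$-value $x$. Restricting the fractional cover to them shows that the next selected set has ratio at most $\phi/x$. The ratio is also at most 1, because singletons are candidates. So the crowded terminals cost at most

$$\int_0^{4p\phi}\min\{1,\phi/x\}\,dx=\phi\,(1+\ln4p). \tag{2.13}$$

Finally, $p=O(\sigma^2\ln3\Delta)$, and both $t$ and the exponent in Theorem 2 are $(3\Delta)^{O(\sigma^2)}$. Adding (2.13) to the costs in Section 2.6.2, and including the losses of Section 2.1, gives our main result.

**Theorem 3:**

*For every fixed $\Delta\ge1$ and integer $\sigma\ge4$, problem [P] with distortion at most $\Delta$ has a deterministic heuristic with running time $n^{(3\Delta)^{O(\sigma^2)}}$ and performance ratio at most*

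$$(1+O(1/\sigma))(\ln\ln3\Delta+2\ln\sigma)+O(1).$$

*In particular, for large fixed $\Delta$, choosing $\sigma=\lceil\ln\ln\Delta\rceil$ gives a polynomial-time heuristic with ratio $\ln\ln\Delta+O(\ln\ln\ln\Delta)$.*

## 3. Limits on Heuristics and LP Relaxations

Chuzhoy et al. [2008] encode set cover by giving each element its own grade and length scale. To keep the distortion fixed, we reuse a bounded number of scales. We first obtain suitable set cover instances by following Feige [1998], with constant-size partition systems as in Trevisan [2001].

### 3.1 Set cover with a bounded number of colors

A **projection game** consists of a bipartite graph with sides $A$ and $B$, label sets $\Sigma_A$ and $\Sigma_B$, and a map $\pi_{ab}:\Sigma_A\to\Sigma_B$ for each edge $ab$. A labeling satisfies $ab$ if $\pi_{ab}$ maps the label of $a$ to the label of $b$. We use the following result of Raz [1998], applied to the regular game of Feige [1998].

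> There is a constant $C$ such that, for every $\delta\in(0,1/2)$, it is NP-hard to distinguish fully satisfiable projection games from games in which no labeling satisfies more than a fraction $\delta$ of the edges. This holds for biregular graphs with degrees and label sets of size at most $\delta^{-C}$.

Fix an integer $k\ge4$, and let $\chi$ be a sufficiently large integer. Set

$$m=\lfloor\chi^{1-1/k}\rfloor,\qquad h=(1-3/k)\ln m,\qquad H=(k+1)h,\qquad\delta=\frac1{2(k+1)k^2H^2}.$$

We need functions $g_1,\dots,g_m:\Sigma_B\to\{1,\dots,k\}$ with the following property. Say that the pair $(\beta,i)$ *hits* $x\in\{1,\dots,m\}$ if $g_x(\beta)=i$. Then no collection of at most $H$ pairs with distinct first entries hits every $x$.

For random functions, a fixed collection misses each $x$ independently with probability at least $e^{-H/(k-1)}\ge m^{-1+1/k}$. It hits every $x$ with probability at most $\exp(-m^{1/k})$. There are only $\exp((\ln m)^{O(1)})$ collections, so suitable functions exist. Their size is constant, and enumeration finds them.

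A **block** is a node $b\in B$ together with an ordered tuple $(a_1,\dots,a_k)$ of its neighbors, with repetitions allowed. Each block has $m$ elements, indexed by $x$. For each $a\in A$ and $\alpha\in\Sigma_A$, create a set $S_{a,\alpha}$. It contains element $x$ of a block if, for some $i$, $a_i=a$ and $(\pi_{ab}(\alpha),i)$ hits $x$. A labeling that satisfies all edges gives a cover with $|A|$ sets.

Conversely, suppose some cover has at most $h|A|$ sets. It assigns a list of labels to each $a\in A$. By biregularity and Markov's inequality, at least a fraction $1/(k+1)$ of the blocks have lists of total size at most $H$. Each such block is covered, so two different positions in it hold labels with the same projection.

Label each $a$ randomly from its list, or arbitrarily if the list is empty. Then some pair of positions in a random block has equal projections with probability at least $1/((k+1)k^2H^2)$. These positions hold two independent random neighbors of $b$. Labeling each $b$ by the projection from a random neighbor therefore satisfies an expected fraction of at least $2\delta$ of the edges.

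Each block shares a node of $A$ with at most $(\ln m)^{O(k)}$ other blocks. Color the blocks greedily so that these pairs get different colors, and color each element by its block's color and its index. This uses $m(\ln m)^{O(k)}\le\chi$ colors, and no set contains two elements of the same color. Since $k$ is arbitrary, we conclude:

**(C)** *For every $\varepsilon>0$ and every sufficiently large $\chi$, it is NP-hard to approximate the optimal value of set cover within $(1-\varepsilon)\ln\chi$, even when the elements are given $\chi$ colors with no color repeated in a set.*

### 3.2 Hardness for fixed distortion

Take an instance from (C) with optimal value $\nu$. It has at most $\chi\nu$ elements. Put $M=\chi^2$, and use $\chi$ grades.

For each set $S$, create a path $P_S$ from the root with $M^\chi$ edges, each costing $M^{-\chi}$ at every grade. Identify positions on $P_S$ with $[0,1]$, placing the root at 0.

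For an element $e$ of color $i$, create terminals $(e,1),\dots,(e,M^i)$ of grade $i$. For every $S\ni e$, join $(e,l)$ to position $l/M^i$ of $P_S$ by a **connector**. This connector costs $M^{-\chi-1}$ at grade $i$ or worse, and 1 at better grades. The distortion is at most $M^{\chi+1}$.

Install the paths of an optimal cover at grade 1, and one connector for each terminal at its own grade. This gives

$$Z^*\le\nu+\chi\nu/M=(1+1/\chi)\nu. \tag{3.1}$$

Now consider any feasible design. Let $\mathcal S_0$ contain the sets whose paths touch a connector installed at cost 1. Take an element $e$ of color $i$ that $\mathcal S_0$ does not cover. Divide $[0,1]$ into **cells** of length $M^{1-i}$, and each cell into $M$ equal **slots**. A slot is **full** if it is completely installed on some $P_S$ with $S\ni e$.

Each cell has at most one slot that is not full. To see this, suppose it has two. Then every $P_S$ with $S\ni e$ lacks an edge in each of them. Consider the portions of these paths between the missing edges, together with the terminals of $e$ between the two slots. There is at least one such terminal, and it cannot leave this region:

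- connectors of colors less than $i$ attach only at the ends of cells;
- connectors of colors greater than $i$ are not installed on these paths at an adequate grade;
- all connectors of color $i$ on these paths belong to $e$.

This contradicts feasibility.

Choose a random position in $[0,1]$. Select $\mathcal S_0$ and all sets whose paths are installed at that position. The expected number of selected sets is at most the cost of the design. Each element remains uncovered with probability at most $1/M$, and one more set covers it. Hence $\nu\le Z^*+\chi\nu/M$, that is,

$$Z^*\ge(1-1/\chi)\nu. \tag{3.2}$$

Given $\Delta$, take the largest $\chi$ with $\chi^{2\chi+2}\le\Delta$. Then $\ln\chi=(1-o(1))\ln\ln\Delta$. Combining (C), (3.1), and (3.2) shows that the leading term in Theorem 3 cannot be improved.

**Theorem 4:**

*For every $\varepsilon>0$ there is a $\Delta_0$ such that, for every fixed $\Delta\ge\Delta_0$, it is NP-hard to approximate problem [P] with distortion at most $\Delta$ within $(1-\varepsilon)\ln\ln\Delta$.*

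### 3.3 A linear programming example

The multicommodity flow relaxation of [P] replaces (1.2) by the requirement that the capacities $y^i\ge0$ support a unit flow to the root from each terminal of grade $i$ or better, separately. Let $Z^{LP}$ be its value. Our example uses one priced path with alternating attachments, as do the examples of Gupta [2008] and Gholami and Hajiaghayi [2026] for unrelated costs. We keep the attachments local in order to control the distortion.

Let $q\ge2$, and use $q$ grades. Start with a path from the root that has $(4q)^q$ equal edges and total cost 1 at every grade. Identify it with $[0,1]$. For $j=0,\dots,q$, divide it into **$j$-segments** of length $(4q)^{-j}$. For $j\ge1$, collect these into **$j$-blocks** of $2q$ consecutive segments, and let $b_j$ be the length of a block. Each $(j-1)$-segment contains two $j$-blocks.

Give the $l$th $j$-block a terminal $v_{j,l}$ of grade $j$, and let $v_{j,0}$ be the root. For each odd-numbered segment of this block, connect its left end to $v_{j,l-1}$ and its right end to $v_{j,l}$, omitting loops. These connectors cost $b_j/q^2$ at grade $j$ or worse, and $b_j$ at better grades. The distortion is $\Delta=q^2$.

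Install a fraction $1/q$ of the path at grade 1, and a fraction $1/q$ of every connector at its own grade. Then $v_{j,l}$ can send one unit to $v_{j,l-1}$ over $q$ disjoint routes, and so on to the root. Thus

$$Z^{LP}\le\frac1q+q\cdot\frac2{q^2}=\frac3q.$$

In an integer design, suppose a connector is installed above its own grade. We can downgrade it and instead install, at grade 1, the at most two blocks adjacent to its terminal. Making all such changes preserves feasibility and at most triples the cost.

After these changes, consider the grade $j$ terminal attached to both blocks of a $(j-1)$-segment. Its route to the root first enters the interior of that segment, at a node with no other usable connector. The route must then traverse a complete $j$-segment. Hence every $(j-1)$-segment has a completely installed $j$-segment among its $4q$ parts. The uninstalled length of the path is therefore at most $(1-1/(4q))^q\le e^{-1/4}$, and $3Z^*\ge1-e^{-1/4}>0.22$.

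**Theorem 5:**

*For every integer $q\ge2$, some instance of [P] with distortion $\Delta=q^2$ satisfies $Z^*/Z^{LP}\ge\sqrt\Delta/41$.*

## 4. Concluding Remarks

For fixed distortion, and assuming P ≠ NP, Theorems 3 and 4 place the approximation threshold of multi-level network design at $(1+o(1))\ln\ln\Delta$. In the analysis of Balakrishnan et al. [1994], heuristic ratios and LP gaps obey parallel bounds. Theorem 5 shows that this parallel fails for nearly proportional costs with many levels: for large $\Delta$, no analysis that uses only the flow relaxation as its lower bound can establish the ratio of Theorem 3.

Our upper bound is asymptotic. Its additive constant is large, and the exponent of its running time grows quickly with $\Delta$. We do not know whether the same ratio is attainable in time $f(\Delta)n^{O(1)}$.

Two other questions remain. One is the exact order of the LP gap as a function of $\Delta$. The other is whether a doubly logarithmic bound holds for nested Steiner forests. Our analysis lets each terminal connect to any higher terminal, and forests do not offer this freedom.
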